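# Semi-Separable Convex Programming in Few Rounds Takes $p^{(d+2)/4+o(1)}$ Evaluations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the minimization, over a known compact convex set, of a sum of $p$ convex Lipschitz terms in at most $d$ variables each, where $d\ge3$ is fixed. The terms are evaluated in parallel rounds, and only rounds and evaluations are counted. A deterministic piecewise-linear method is given that reaches accuracy $\varepsilon$ in $O(\log^3(p/\varepsilon))$ rounds with $O(p^{(d+2)/4}\log^5(p/\varepsilon))$ function values. The exponent cannot be improved. In the worst case, every method that reaches accuracy $1/p$ in $p^{o(1)}$ rounds needs $p^{(d+2)/4-o(1)}$ evaluations, even if it is randomized and receives subgradients. For deterministic methods the same lower bound applies to the number of bits received when the terms answer arbitrary questions, and it holds for feasible sets described by linear programs of polynomial size.

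## 1. Introduction

Meyer [13] minimizes a separable convex function over a closed convex set by solving a sequence of problems in which each term is replaced by a two-segment model near the current point. Both the models and the number of iterations appear to stay small as the problem grows: his test problems with 15 and with more than 500 nonlinear variables took 17 and 23 iterations. Part of his error analysis is stated for *semi-separable* objectives, whose terms involve a few variables each, and he ends with the hope that local models will remain efficient beyond the separable case. This paper determines how much must be learned about such terms if the number of iterations is to remain small.

The problems considered have the form

$$\min\ f(x)=\sum_{j=1}^p g_j(x_j)\quad\text{s.t.}\quad x=(x_1,\dots,x_p)\in S. \tag{1.1}$$

Here $p\ge2$, $B=[0,1]^d$, and $S\subseteq B^p$ is nonempty, compact and convex. Each $g_j$ is convex on $B$ and satisfies

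$$|g_j(z)-g_j(z')|\le\|z-z'\|_1 . \tag{1.2}$$

A variable shared by several terms is handled by making copies and equating them in $S$. Other bounds and Lipschitz constants are absorbed by rescaling. The dimension $d\ge3$ is fixed, and implicit constants may depend on it.

A method knows $S$ and may compute freely with it, but it learns about the terms only by evaluating them. In one *round* it evaluates any terms at any points of $B$, chosen on the basis of earlier rounds. It *reaches accuracy* $\varepsilon\in(0,1]$ if it returns $x\in S$ with $f(x)$ within $\varepsilon$ of the optimal value. We prove two bounds.

- Accuracy $\varepsilon$ can be reached in $O(\log^3(p/\varepsilon))$ rounds with $O(p^{(d-2)/4}\log^5(p/\varepsilon))$ values of each term (Theorem 3.2).
- For $1\le T\le c_0p^{1/3}/\log p$, reaching accuracy $1/p$ in $T$ rounds requires $\Omega\big(p^{(d+2)/4}/(T\log p)^{(3d+2)/4}\big)$ evaluations in the worst case, even with randomization (Theorem 4.2). Here $c_0>0$ depends only on $d$.

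Thus, at accuracy $1/p$, a subpolynomial number of rounds costs exactly $p^{(d-2)/4+o(1)}$ evaluations per term. The usual estimate for a single fine grid is $(p/\varepsilon)^{d/2}$ breakpoints per term, which is $p^d$ at this accuracy.

For separable terms, the analysis of two-segment methods was continued in [14], and polynomial methods for linear constraints were given by Hochbaum and Shanthikumar [10] and Chubanov [5]. Burkard, Hamacher and Rote [4] bound the number of breakpoints needed for one univariate term. Convergent piecewise-linear methods for non-separable objectives appear in Feijoo and Meyer [9] and Bertsekas and Yu [2].

The closest work on (1.1) is that of Dong, Jiang, Lee, Padmanabhan and Ye [7]. For fixed $d$ they use $O(p\log(p/\varepsilon))$ subgradients, chosen sequentially. They also note that interior-point methods take about $\sqrt p$ iterations and $p^{3/2}$ evaluations. The parallel lower bounds of [1,6,15] concern a single function of many variables, and those of [12] concern Dantzig–Wolfe-type methods for packing and covering. We know of no published determination of the exponent found here.

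Section 2 gives the error analysis and constructs the breakpoints, using the approximation of convex sets due to Dudley [8] and Bronshtein and Ivanov [3]. Section 3 contains the algorithm. Its main step is a scaling in which each term needs relative accuracy only of order $p^{-1/2}$; this step uses the determinant argument of Kiefer and Wolfowitz [11]. Section 4 proves the lower bound. It borrows pointer chasing [17], polynomial designs [18] and secret sharing [20]. Computational aspects are discussed in Section 5, and conclusions in Section 6.

## 2. Approximations and Error Analysis

Fix an optimal solution $x^*$ of (1.1) and let $f^*=f(x^*)$. Given nonempty finite breakpoint sets $Z_j\subseteq B$, the *approximating problem* is

$$\min\ \sum_{j}\Big[\sum_{z\in Z_j}\lambda_{jz}g_j(z)+\Big\|x_j-\sum_{z\in Z_j}\lambda_{jz}z\Big\|_1\Big]\quad\text{s.t.}\quad x\in S,\ \ \lambda\ge0,\ \ \sum_{z\in Z_j}\lambda_{jz}=1\ \text{ for all }j. \tag{2.1}$$

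This is a linear program when $S$ is a polytope. Let $\bar v$ be its optimal value and $\bar x$ the $x$-part of an optimal solution. By convexity and (1.2), the $j$th bracket is at least $g_j(x_j)$. Hence $f^*\le f(\bar x)\le\bar v$.

Writing the $\ell_1$ norm as a maximum and applying the minimax theorem yields *optimal prices* $\bar y$, with $\|\bar y\|_\infty\le1$, such that

$$\bar v=\sum_j\alpha_j+\min_{x\in S}\bar y\cdot x,\qquad \alpha_j=\min_{z\in Z_j}\big(g_j(z)-\bar y_j\cdot z\big). \tag{2.2}$$

The *reduced cost* $r_j(z)=g_j(z)-\bar y_j\cdot z-\alpha_j$ is nonnegative on $Z_j$. By (2.2),

$$\sum_jr_j(x_j)\le f(x)-\bar v+\bar y\cdot(x'-x)\qquad(x,x'\in S). \tag{2.3}$$

The algorithm carries a point and a price vector from one iteration to the next. For $x^\circ\in S$ and $\|y^\circ\|_\infty\le1$, put

$$h_j(z)=g_j(z)-g_j(x^\circ_j)-y^\circ_j\cdot(z-x^\circ_j).$$

The pair $(x^\circ,y^\circ)$ will be called *$\Delta$-accurate* if

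$$f(x^\circ)-f^*\le\Delta\qquad\text{and}\qquad\sum_j|h_j(x_j^*)|\le\Delta .$$

By (1.2), every pair $(x^\circ,0)$ is $pd$-accurate. Our first result shows that the approximations need to be good only at $x^*$.

**Lemma 2.1:** Let $E=\sum_j\max\{0,-r_j(x_j^*)\}$. Then $(\bar x,\bar y)$ is $2E$-accurate.

**Proof:** Taking $x=x'=x^*$ in (2.3) gives $\sum_jr_j(x^*_j)\le f^*-\bar v$. Hence $f(\bar x)-f^*\le\bar v-f^*\le E$, and

$$\sum_j|r_j(x_j^*)|=\sum_jr_j(x_j^*)+2E\le2E-(\bar v-f^*).$$

At the optimum, the $j$th bracket of (2.1) is at least $\alpha_j+\bar y_j\cdot\bar x_j$. By (2.2), equality must hold for every $j$. Therefore $r_j(\bar x_j)\le0$, and $\sum_j|r_j(\bar x_j)|=\bar v-f(\bar x)\le\bar v-f^*$.

Adding the two estimates gives $\sum_j|r_j(x^*_j)-r_j(\bar x_j)|\le2E$. The function $h_j$ of the pair $(\bar x,\bar y)$ is $r_j-r_j(\bar x_j)$, so the result follows. ∎

We now construct breakpoints. Let $(x^\circ,y^\circ)$ be $\Delta$-accurate, with $\varepsilon<\Delta\le pd$, and set

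$$c=\frac1{100},\qquad R=2d\sqrt p,\qquad\delta=\frac c{2R},\qquad\eta=\frac{c\Delta}p .$$

A *scaling* is a positive definite block-diagonal matrix $M$ with $d\times d$ blocks $M_j\preceq2dI$. We write $\|w\|_M=(w^TMw)^{1/2}$. The scaling is *admissible* if

$$\|x^*-x^\circ\|_{M^{-1}}\le R .$$

The identity matrix is admissible.

**Lemma 2.2:** Let $M$ be a scaling. In $O(\log(p/\varepsilon))$ rounds, with $O(p^{(d-2)/4}\log^3(p/\varepsilon))$ values of each term, one can construct:

- disjoint index sets $K_j$ of size $O(p^{(d-2)/4}\log^2(p/\varepsilon))$;
- for each $k\in K_j$, a point $z_k\in B$ and a label $\tau_k\ge h_j(z_k)$.

They have the following property. Put $v_k=z_k-x_j^\circ$ and $(V\lambda)_j=\sum_{k\in K_j}\lambda_kv_k$. If $M$ is admissible, there are $\lambda^*\ge0$ and $e$ with

$$V\lambda^*=(1-c)(x^*-x^\circ)+e,\qquad\|e\|_{M^{-1}}\le c. \tag{2.4}$$

Moreover, for each $j$, at most $d$ of the weights $\lambda_k^*$, $k\in K_j$, are nonzero, their sum is at most 1, and

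$$\sum_{k\in K_j}\lambda_k^*\tau_k\le(1-c)h_j(x_j^*)+c|h_j(x_j^*)|+2\eta, \tag{2.5}$$

$$\sum_{k\in K_j}\lambda_k^*|\tau_k|\le|h_j(x_j^*)|+2\eta. \tag{2.6}$$

**Proof:** Fix $j$ and use the coordinates $\xi=M_j^{-1/2}(z-x_j^\circ)$. Put $\rho_0=\min\{\eta,\delta\}/(2d^2)$.

The *radii* are the numbers $\rho_0(1-c)^{-i}$, $i\ge0$, that do not exceed $R$. The *levels* are $0$ and $\pm\eta(1+c)^i$, $i\ge0$, up to the first $i$ with $\eta(1+c)^i\ge\Delta$. There are $O(\log(p/\varepsilon))$ of each. For every $t\in[-\Delta,\Delta]$ there is a level $\tau$ with

$$t\le\tau\le t+c|t|+\eta. \tag{2.7}$$

For each radius $\rho$, consider each of the $2d$ facets of the cube $\|\xi\|_\infty\le\rho$. Let $Q$ be the part of the facet that corresponds to points of $B$. It lies in a $(d-1)$-dimensional ball of radius $\rho\sqrt d$.

For each level $\tau$, apply the Lemma of the Appendix to $h_j$ on $Q$, with relative tolerance $\delta/\sqrt d$. This produces $O(p^{(d-2)/4})$ points at which $h_j\le\tau+\eta$, and we label them $\tau+\eta$. Every point of $Q$ with $h_j\le\tau$ is within distance $\delta\rho$ of their convex hull. Since $h_j$ varies by at most $2d$ on $B$, each point costs $O(\log(p/\varepsilon))$ values. All the searches run in parallel, which gives the stated counts.

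Now suppose that $M$ is admissible. Let $\xi^*$ correspond to $x_j^*$, and let $h^*=h_j(x_j^*)$. Then $\|\xi^*\|_2\le R$ and $|h^*|\le\Delta$.

If $\|\xi^*\|_\infty<\rho_0$, take all weights in $K_j$ to be zero. Then $\|e_j\|_{M_j^{-1}}\le\sqrt d\,\rho_0\le\delta$, and

$$|h^*|\le2\|x_j^*-x_j^\circ\|_1\le2\sqrt d\,\sqrt{2d}\,\sqrt d\,\rho_0\le2\eta .$$

So (2.5) and (2.6) hold.

Otherwise there is $s\in[1-c,1]$ such that $s\xi^*$ lies in one of the sets $Q$, of radius $\rho\le\|\xi^*\|_2$. By convexity and $h_j(x_j^\circ)=0$, the value of $h_j$ at that point is at most $t=sh^*$. Choose $\tau$ as in (2.7). Then $s\xi^*$ is within $\delta\rho$ of a convex combination of the points constructed for $Q$ and $\tau$. By Carathéodory's theorem, $d$ of them suffice.

Multiply their weights by $\gamma=(1-c)/s\le1$. This gives $\|e_j\|_{M_j^{-1}}\le\delta\|\xi^*\|_2$. The common label lies between $t$ and $t+c|t|+2\eta$, and $\gamma t=(1-c)h^*$. Hence (2.5) and (2.6) hold in this case too.

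Summing over $j$ gives $\|e\|^2_{M^{-1}}\le\delta^2(p+R^2)\le c^2$. ∎

## 3. The Algorithm

The error $e$ in (2.4) affects the reduced costs through its inner product with the change of prices $w=\bar y-y^\circ$. We therefore want an admissible scaling with $\|w\|_M=O(\Delta)$. Neither $x^*$ nor $w$ is known when the scaling is chosen. However, the points of Lemma 2.2 restrict both of them enough to let us improve $M$.

Given $M$ and these points, let $\Lambda$ be the set of $\lambda\ge0$ for which there is $x\in S$ such that

$$\begin{gathered}\sum_{k\in K_j}\lambda_k\le1\ \text{ for all }j,\qquad\sum_k\lambda_k|\tau_k|\le2\Delta,\\ y^\circ\cdot(x-x^\circ)\le\Delta,\qquad\|V\lambda-(x-x^\circ)\|_{M^{-1}}\le c .\end{gathered}\tag{3.1}$$

This set is compact and convex, and it contains $0$. Put $\bar\lambda_k=\max_{\lambda\in\Lambda}\lambda_k$, and let $M(\lambda)$ be the block-diagonal matrix with blocks

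$$M(\lambda)_j=\frac1{16}M_j+\sum_{k\in K_j}\bar\lambda_k\lambda_k\,v_kv_k^T .$$

Let $\hat\lambda$ maximize the concave function $\log\det M(\lambda)$ over $\Lambda$. We call $M'=M(\hat\lambda)$ the *successor* of $M$. Finding it requires no further evaluations.

**Lemma 3.1:** Let $M$ be an admissible scaling.

(a) Its successor $M'$ is an admissible scaling.

(b) Let $\bar y$ be optimal prices of any problem (2.1) in which $Z_j$ contains $x^\circ_j$ and all $z_k$, $k\in K_j$. Then $w=\bar y-y^\circ$ satisfies

$$\|w\|_{M'}\le7\Delta+\tfrac12\|w\|_M .$$

**Proof:** (a) Since $\|v_k\|_2^2\le d$, we have $M'_j\preceq(2d/16+d)I\preceq2dI$. Next, observe that

$$y^\circ\cdot(x^*-x^\circ)=f^*-f(x^\circ)-\sum_jh_j(x_j^*)\le\Delta .$$

Together with (2.4) and (2.6), this shows that $\lambda^*$ satisfies (3.1) with $x=x^\circ+(1-c)(x^*-x^\circ)$. Thus $\lambda^*\in\Lambda$, and in particular $\lambda_k^*\le\bar\lambda_k$.

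In the next two displays, norms are taken with respect to $(M')^{-1}$ or its appropriate block. The first-order optimality condition at $\hat\lambda$ gives

$$\sum_k\bar\lambda_k\lambda_k^*\|v_k\|^2\le\sum_k\bar\lambda_k\hat\lambda_k\|v_k\|^2=\operatorname{tr}\big((M')^{-1}(M'-M/16)\big)\le pd .$$

Each block of $\lambda^*$ has at most $d$ nonzero entries, so

$$\|V\lambda^*\|^2\le d\sum_k(\lambda_k^*)^2\|v_k\|^2\le pd^2 .$$

Since $M'\succeq M/16$, we also have $\|e\|_{(M')^{-1}}\le4c$. By (2.4),

$$(1-c)\|x^*-x^\circ\|_{(M')^{-1}}\le d\sqrt p+4c\le(1-c)R .$$

(b) Put $a_j=r_j(x_j^\circ)\ge0$. By the definitions,

$$r_j(z)=h_j(z)-w_j\cdot(z-x_j^\circ)+a_j. \tag{3.2}$$

Since $f(x^\circ)-\bar v\le\Delta$, inequality (2.3) gives

$$\sum_ja_j\le\Delta+\bar y\cdot(x-x^\circ)\quad(x\in S),\qquad\text{and in particular}\qquad\sum_ja_j\le\Delta. \tag{3.3}$$

For $k\in K_j$, define

$$\tilde r_k=\tau_k-w_j\cdot v_k+a_j\ge r_j(z_k)\ge0. \tag{3.4}$$

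Let $\lambda\in\Lambda$, with $x$ as in (3.1). Using (3.1) and (3.3), we obtain

$$\begin{aligned}\sum_k\lambda_k\tilde r_k&\le2\Delta+c\|w\|_M+\sum_ja_j-w\cdot(x-x^\circ)\\&\le3\Delta+c\|w\|_M+y^\circ\cdot(x-x^\circ)\ \le\ 4\Delta+c\|w\|_M .\end{aligned}$$

Because $|w_j\cdot v_k|\le\tilde r_k+|\tau_k|+a_j$, it follows that

$$\sum_j\sum_{k\in K_j}\lambda_k|w_j\cdot v_k|\le\Gamma:=7\Delta+c\|w\|_M\qquad(\lambda\in\Lambda).$$

We use this inequality twice. Applied to a $\lambda$ that attains $\bar\lambda_k$, it gives $\bar\lambda_k|w_j\cdot v_k|\le\Gamma$. Applied then to $\hat\lambda$, it gives

$$\|w\|_{M'}^2=\tfrac1{16}\|w\|_M^2+\sum_j\sum_{k\in K_j}\bar\lambda_k\hat\lambda_k(w_j\cdot v_k)^2\le\tfrac1{16}\|w\|_M^2+\Gamma^2 .$$

Hence $\|w\|_{M'}\le7\Delta+(c+\frac14)\|w\|_M$. ∎

**Algorithm 1**

*Step 0:* Choose any $x^\circ\in S$. Set $y^\circ=0$ and $\Delta=pd$.

*Step 1:* If $\Delta\le\varepsilon$, return $x^\circ$. Otherwise set $M=I$, $Z_j=\{x_j^\circ\}$, and $n=\max\{0,\lceil\log_2(2\sqrt{pd}/\Delta)\rceil\}$.

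*Step 2:* Repeat $n$ times: construct the points of Lemma 2.2 for $M$, add them to the sets $Z_j$, and replace $M$ by its successor.

*Step 3:* Construct the points of Lemma 2.2 for the final $M$, add them to the sets $Z_j$, and solve (2.1).

*Step 4:* Set $(x^\circ,y^\circ)=(\bar x,\bar y)$, halve $\Delta$, and go to Step 1.

**Theorem 3.2:** Under the assumptions of Section 1, Algorithm 1 reaches accuracy $\varepsilon$ after solving $\lceil\log_2(pd/\varepsilon)\rceil$ approximating problems. It uses $O(\log^3(p/\varepsilon))$ rounds and $O(p^{(d-2)/4}\log^5(p/\varepsilon))$ values of each term.

**Proof:** We show that $(x^\circ,y^\circ)$ is $\Delta$-accurate at every visit to Step 1. This is true initially. Assume that it holds at the start of an iteration, and let $\bar y$ be the prices found in Step 3.

By Lemma 3.1(a), every scaling in this iteration is admissible. The sets $Z_j$ contain the points of all these scalings, so Lemma 3.1(b) applies to each update with the same vector $w=\bar y-y^\circ$. Since $\|w\|_2\le2\sqrt{pd}$, the final scaling satisfies

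$$\|w\|_M\le14\Delta+2^{-n}\cdot2\sqrt{pd}\le15\Delta .$$

Take $\lambda^*$ and $e$ from Lemma 2.2 for this scaling. By (3.4), (2.4), (2.5) and (3.2), we have for each $j$

$$\begin{aligned}0&\le\sum_{k\in K_j}\lambda_k^*\tilde r_k+\Big(1-\sum_{k\in K_j}\lambda_k^*\Big)a_j\\&\le(1-c)\,r_j(x_j^*)+ca_j+c|h_j(x_j^*)|+2\eta+|w_j\cdot e_j| .\end{aligned}$$

The Cauchy–Schwarz inequality gives $\sum_j|w_j\cdot e_j|\le\|w\|_M\|e\|_{M^{-1}}\le15c\Delta$. Summing over the indices with $r_j(x_j^*)<0$ therefore gives

$$(1-c)E\le c\Delta+c\Delta+2c\Delta+15c\Delta .$$

Thus $E\le\Delta/4$, and Lemma 2.1 shows that $(\bar x,\bar y)$ is $\Delta/2$-accurate.

Each iteration applies Lemma 2.2 $O(\log(p/\varepsilon))$ times, and the counts follow. ∎

## 4. The Lower Bound

We consider two kinds of method. Both know $S$ and have unlimited computing power.

- An *evaluation method* may be randomized. Each evaluation costs 1 and returns the value of a term and a subgradient chosen by the oracle.
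- A *message method* is deterministic. In each round it chooses, for each term, an integer $n\ge0$ and an arbitrary map from functions on $B$ to $\{0,1\}^n$. It receives the image of that term at cost $n$.

Let $T\ge1$ and $W$ bound the number of rounds and the total cost of every run. The cost may be divided among terms and rounds in any way.

The hard instances hide a path through $T+1$ layers. The information at a node is spread over many terms, and each term serves many nodes. The main difficulty is that a feasible point may mix paths, and mixing can lower a convex cost. We control this by letting any two nodes share few terms.

**Parameters.** Put $D=d-2$, $L=T+1$ and $b=\lceil d\log_2p\rceil$. Let $q$ be the largest power of 2 with $2bLq^2\le p$. Assume $T\le c_0p^{1/3}/\log p$, with $c_0$ so small that $q\ge8bD^2L$. Define

$$m=\Big\lfloor\sqrt{q/(8bD^2L)}\Big\rfloor,\qquad A=Dm^2,\qquad\Theta=\{1,\dots,m\}^D,\qquad N=m^D .$$

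By the choice of $m$, and since $q^2>p/(8bL)$,

$$8bDAL\le q,\qquad q^2N=\Omega\big(p^{(d+2)/4}/(T\log p)^{(3d-2)/4}\big). \tag{4.1}$$

**Terms.** Write $z=(z_0,z',z'')\in\mathbb R\times\mathbb R^D\times\mathbb R$. For $\theta\in\Theta$, put

$$\zeta(\theta)=\frac1A(1,\theta,\|\theta\|_2^2)\in B,\qquad\ell_\theta(z)=\|\theta\|_2^2z_0-2\theta\cdot z'+z'' .$$

Then $\ell_\theta(\zeta(\theta'))=\|\theta-\theta'\|_2^2/A$. For a *hidden set* $H\subseteq\Theta$, define

$$g_H(z)=\frac1{2A}\max\Big\{0,\ \max_{\theta\in\Theta}\big(\mathbf 1_H(\theta)z_0-\ell_\theta(z)\big)\Big\}.$$

This function is convex and nonnegative, and it satisfies (1.2). Moreover, $g_H(0)=0$ and $g_H(\zeta(\theta))=\mathbf 1_H(\theta)/(2A^2)$.

An evaluation of $g_H$ can be answered by reading at most $3^D$ of the bits $\mathbf 1_H(\theta)$, at positions that depend only on $z$. Indeed, if $z_0>0$, the inner maximum is attained where $\mathbf 1_H(\theta)-\|\theta-z'/z_0\|_2^2$ is largest. Each coordinate of such a $\theta$ is within 1 of the corresponding coordinate of a fixed point of $\Theta$ nearest to $z'/z_0$. If $z_0=0$, the value and a subgradient of $g_\emptyset$ can be returned, because $g_\emptyset\le g_H$ on $B$ with equality at $z$.

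**Nodes and marks.** Identify $\{1,\dots,m\}$ with a subset of the field $\mathbb F_q$. A *node* is a pair $u=(u_0,\theta(u))$ in $U=\mathbb F_q\times\Theta$. Its polynomial is

$$P_u(\alpha)=u_0+\theta_1(u)\alpha+\dots+\theta_D(u)\alpha^D .$$

The polynomials of two distinct nodes agree at no more than $D$ points. For each $\alpha$, the map $u\mapsto(P_u(\alpha),\theta(u))$ is a bijection from $U$ to $\mathbb F_q\times\Theta$.

A *slot* is a triple $(\alpha,i,\sigma)\in\mathbb F_q\times\{1,\dots,b\}\times\{0,1\}$. There is one term $g_H$, with its own hidden set, for each layer $t\le L$, each slot, and each $\beta\in\mathbb F_q$. This makes $2bLq^2\le p$ terms. The remaining terms, and their variables, are zero.

In layer $t$, the slot $(\alpha,i,\sigma)$ of node $u$ *uses* the term with that layer and slot and with $\beta=P_u(\alpha)$. The slot is *marked* if $\theta(u)$ belongs to the hidden set of that term. By the bijection above, the marks correspond one-to-one to the bits of the hidden sets.

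**The feasible set.** Suppose we are given a family of *patterns*. Each pattern is a set of slots together with a *destination* in $U$. Fix a starting node $u_1$.

A *walk* $\omega$ is a sequence of patterns $\Pi_1,\dots,\Pi_L$, and $u_{t+1}$ denotes the destination of $\Pi_t$. The point $x(\omega)$ assigns $\zeta(\theta(u_t))$ to each term used in layer $t$ by a slot of $u_t$ that belongs to $\Pi_t$. It assigns $0$ to all other terms. We take

$$S=\operatorname{conv}\{x(\omega):\ \omega\text{ is a walk}\}.$$

This set does not depend on the hidden sets.

A node $u$ of layer $t$ *points to* $u'$ if two conditions hold. Some pattern with destination $u'$ contains no marked slot of $u$, and every pattern with another destination contains at least $q/4$ marked slots of $u$.

**Lemma 4.1:** Let $u_1^*=u_1$, and suppose that $u_t^*$ points to $u^*_{t+1}$ in layer $t$, for $t=1,\dots,L$. Then $f^*=0$. If $x\in S$ and $f(x)\le1/p$, then every representation of $x$ as a convex combination of points $x(\omega)$ puts weight more than $1/2$ on walks ending at $u^*_{L+1}$.

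**Proof:** The walk that follows unmarked patterns through the nodes $u_t^*$ has value 0, so $f^*=0$.

Fix a representation of $x$. Let $\mu_t$ be the weight of the walks with $u_t\ne u_t^*$, and let $f_t$ be the sum of the terms in layer $t$. Bound each term used by a marked slot of $u_t^*$ from below by the linear function

$$\big(z_0-\ell_{\theta(u_t^*)}(z)\big)/(2A),$$

and bound the other terms of the layer by 0. This gives a linear function $\phi_t\le2A^2f_t$.

If $\omega$ has $u_t=u_t^*$, then $\phi_t(x(\omega))$ is the number of marked slots in $\Pi_t$. This number is nonnegative, and it is at least $q/4$ if $u_{t+1}\ne u^*_{t+1}$.

If $u_t\ne u_t^*$, the two nodes share at most $2bD$ terms. Each contributes either 0 or $1-\|\theta(u_t)-\theta(u_t^*)\|_2^2\ge-A$.

Averaging over the walks gives

$$2A^2f_t(x)\ge\frac q4(\mu_{t+1}-\mu_t)-2bDA\,\mu_t .$$

By (4.1), $\mu_{t+1}\le(1+1/L)\mu_t+8A^2f_t(x)/q$. Since $\mu_1=0$, $A\le q$ and $p\ge2bLq^2$, we conclude that

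$$\mu_{L+1}\le\frac{24A^2f(x)}q\le\frac{12}{bLq}<\frac12 .\qquad∎$$

A point of accuracy $1/p$ therefore determines the last node $u^*_{L+1}$.

**Theorem 4.2:** For each $d\ge3$ there are $c_0,c_1>0$ with the following property. Let $1\le T\le c_0p^{1/3}/\log p$. Then

$$W\ge c_1\,\frac{p^{(d+2)/4}}{(T\log p)^{(3d+2)/4}}$$

in each of the following cases.

(a) An evaluation method reaches accuracy $1/p$ with probability at least $1/2$ on every instance of (1.1).

(b) A message method reaches accuracy $1/p$ on every instance of (1.1) in which $S$ is the projection of a polytope with at most $p^{\kappa}$ variables and constraints. Here $\kappa$ is a constant depending only on $d$.

**Proof of (a):** Encode the elements of $\mathbb F_q$ as distinct words of $b$ bits. Consider the polynomials

$$F(\alpha)=\alpha^{q/2}P_{u'}(\alpha)+G(\alpha),\qquad u'\in U,\quad\deg G<q/2 .$$

To each such $F$ assign the pattern with destination $u'$ and slots $(\alpha,i,\operatorname{bit}_iF(\alpha))$, for all $\alpha$ and $i$. Two facts will be used.

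- Polynomials with different destinations differ in at least $q-(q/2+D)\ge q/4$ points.
- If $F$ is chosen uniformly, any $q/2$ of its values are jointly independent of its destination. This holds because the corresponding values of $G$ are independent and uniform.

For every layer $t$ and node $u$, choose $F_{t,u}$ independently and uniformly. Mark the slot $(\alpha,i,\sigma)$ if and only if $\sigma\ne\operatorname{bit}_iF_{t,u}(\alpha)$. By the first fact, $u$ points to the destination of $F_{t,u}$. This defines the nodes $u_t^*$.

By averaging, we may fix the random choices of the method. Whenever an evaluation reads a mark, we reveal the whole value $F_{t,u}(\alpha)$ that determines it. At most $3^DW$ values are revealed in all. Call a node *exposed* once more than $q/2$ of its values have been revealed. At most $2\cdot3^DW/q$ nodes are ever exposed.

Let $\mathcal E_t$ be the event that node $u^*_{t+1}$ of layer $t+1$ is not exposed after round $t$. The event $\mathcal E_0$ is certain. Condition on all polynomials in layers $1,\dots,t$ and on the values revealed in rounds $1,\dots,t$. These data determine $u^*_{t+1}$, the event $\mathcal E_t$, and the positions read in round $t+1$.

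Under this conditioning the remaining polynomials are independent, and each is uniform subject to its revealed values. On $\mathcal E_t$, the second fact shows that $u^*_{t+2}$ is uniform on $U$. Since $|U|=qN$,

$$\Pr(\mathcal E_t\text{ holds and }\mathcal E_{t+1}\text{ fails})\le\frac{2\cdot3^DW}{q^2N}\qquad(0\le t<T).$$

On $\mathcal E_T$, the same argument shows that $u^*_{L+1}$ is uniform given the output. By Lemma 4.1, the probability of success is at most

$$\frac{2\cdot3^DWT}{q^2N}+\frac1{|U|}.$$

Since $|U|\ge8$, success with probability $1/2$ forces $W\ge q^2N/(8\cdot3^DT)$. The result follows from (4.1).

**Proof of (b):** Encode the nodes as distinct words of $b$ bits. This is possible because $|U|\le q^{D+1}\le2^b$. For each $u'\in U$ and each $I\subseteq\mathbb F_q$ of size $q/2$, take the pattern with destination $u'$ and slots $(\alpha,i,\operatorname{bit}_iu')$, for $\alpha\in I$ and $i\le b$.

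The resulting set $S$ has a description of polynomial size. Let $\varphi_t(u,u')$ be a unit flow from $u_1$ through the layers, and add variables $\psi_t(u,u',\alpha)$ satisfying

$$0\le\psi_t(u,u',\alpha)\le\varphi_t(u,u'),\qquad\sum_\alpha\psi_t(u,u',\alpha)=\frac q2\,\varphi_t(u,u').$$

The flow decomposes into paths. On each arc with positive flow, $\psi/\varphi$ is a convex combination of indicator vectors of sets $I$. Hence $S$ is a linear image of this polytope.

Suppose that $W\le q^2N/4$. We construct the answers adversarially. For each term whose hidden set is not yet fixed, we keep the family of hidden sets consistent with its past answers, and we give the answer most frequent in that family.

After a term has sent $n$ bits, its family has at least $2^{N-n}$ members. So at most $n$ of its marks are *frozen*, meaning constant on the family. Call a node *free* if at most $q/4$ of its marks are frozen. Fewer than $qN=|U|$ nodes can fail to be free, so every unfixed layer has a free node.

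A free node $u$ can be made to point to any $u'$. Its slots use distinct terms, so their unfrozen marks can be set independently. Mark each unfrozen slot $(\alpha,i,\sigma)$ if and only if $\sigma\ne\operatorname{bit}_iu'$. At most $q/4$ values of $\alpha$ involve a frozen mark. A pattern with destination $u'$ can avoid these values. Every pattern with another destination includes at least $q/4$ of the remaining values of $\alpha$, and has a marked slot at each.

At the start of round $t$, the layers before $t$ will be fixed and $u_t^*$ will be free. This is true for $t=1$. In round $t$ we proceed in the following order.

1. Answer the questions for layers after $t$ by the rule above.
2. Choose a node $u^*_{t+1}$ that is then free in layer $t+1$.
3. Fix the hidden sets of layer $t$, within their families, so that $u^*_t$ points to $u^*_{t+1}$.
4. Answer the questions for layers $1,\dots,t$ truthfully.

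After round $T$, the node $u_L^*$ is free. We can thus complete the instance in two ways that agree with all the answers and have different last nodes. By Lemma 4.1, the output fails on one of them.

Hence $W>q^2N/4$, and (4.1) completes the proof. ∎

## 5. Computational Aspects

Each approximating problem in Algorithm 1 has $O(p^{(d-2)/4}\log^3(p/\varepsilon))$ breakpoints per term. Every iteration also supplies the bounds $f(x^\circ)-\Delta\le f^*\le f(x^\circ)$. Computing a successor requires one convex program for each $\bar\lambda_k$ and one determinant maximization. These programs are explicit once $S$ is given, and they are not charged in our model. We make no claim about bit complexity, and we have run no numerical tests.

The two theorems combine as follows.

**Corollary 5.1:** Fix $d\ge3$ and consider accuracy $1/p$ for (1.1).

(a) The infimum of the exponents $\beta$ for which $p^{o(1)}$ rounds and $O(p^\beta)$ evaluations suffice is $(d+2)/4$. It is the same for deterministic and randomized methods, with or without subgradients.

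(b) A method that makes $p^{1+o(1)}$ evaluations needs at least $p^{(d-2)/(3d+2)-o(1)}$ rounds in the worst case.

(c) With one evaluation of each term per round, $O(p^{(d-2)/4}\log^5p)$ rounds suffice.

**Proof:** Part (a) follows from Theorems 3.2 and 4.2. For (b), either $T>c_0p^{1/3}/\log p$, which already implies the claim, or Theorem 4.2 can be solved for $T$. For (c), carry out the parallel evaluations of each term in Algorithm 1 one at a time. ∎

Part (b) shows that the nearly linear evaluation count of [7] cannot be retained in a subpolynomial number of rounds, when arbitrary convex feasible sets are allowed. For $d=3$, part (c) gives about $p^{1/4}$ rounds, against about $p^{1/2}$ for interior-point methods.

Theorem 4.2(b) also covers deterministic decomposition methods in which a subroutine with complete knowledge of one term chooses that term's breakpoints, columns or cuts. If each of these is transmitted in $p^{o(1)}$ bits and there are $p^{o(1)}$ rounds, then $p^{(d-2)/4-o(1)}$ of them are needed per term on average, in the worst case.

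## 6. Conclusions

Local piecewise-linear approximation extends to convex Lipschitz terms in any fixed number $d\ge3$ of variables, with polylogarithmically many rounds. It needs $p^{(d-2)/4}$ evaluations per term, up to logarithmic factors in $p/\varepsilon$. At accuracy $1/p$, no method with $p^{o(1)}$ rounds has a smaller worst-case exponent.

Several questions remain open. The bounds match only when the number of rounds is $p^{o(1)}$, and we have not determined the exact trade-off for polynomially many rounds. The feasible set in the randomized lower bound is defined by exponentially many points, and we do not know whether a description of polynomial size suffices there. Finally, the exponent may be smaller for special feasible sets, such as the totally unimodular ones of [13].

## Appendix. Approximation of a Level Set

We use the following result of Nemirovski and Yudin [16]; see also Protasov [19]. In fixed dimension, a continuous convex function $\Phi$ on a known convex body can be minimized deterministically, to within $\nu(\max\Phi-\min\Phi)$, from $O(\log(2/\nu))$ of its values, for any $\nu\in(0,1)$. A polytope of lower dimension is treated within its affine hull.

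The construction below is that of [3,8], adapted to inexact projections.

**Lemma:** Let $Q$ be a known polytope contained in a ball of radius $\varrho$ in $\mathbb R^{d-1}$. Let $h$ be convex and continuous on $Q$, varying by at most $C$. Let $\tau\in\mathbb R$, $\eta>0$ and $0<\nu\le1$. Then $O(\nu^{-(d-2)/2})$ independent searches, each using $O(\log((2+C/\eta)/\nu))$ values of $h$, produce a set $Y\subseteq Q$ such that:

- $|Y|=O(\nu^{-(d-2)/2})$, and $h\le\tau+\eta$ on $Y$;
- every $z\in Q$ with $h(z)\le\tau$ is within distance $\nu\varrho$ of $\operatorname{conv}Y$.

**Proof:** All norms are Euclidean. We may assume that $Q$ is nonempty and that the ball is the unit ball. Take a $\frac12\sqrt\nu$-net of size $O(\nu^{-(d-2)/2})$ on the sphere of radius 2. For each net point $a$, find $z_a\in Q$ that minimizes

$$\Phi_a(z)=\|z-a\|+\frac4\eta\max\{0,h(z)-\tau\}$$

to within $\nu/2$. Since $\Phi_a$ varies by at most $2+4C/\eta$, this takes the stated number of values. Let $Y$ consist of the points $z_a$ with $h(z_a)\le\tau+\eta$.

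Let $z\in Q$ satisfy $h(z)\le\tau$, and let $n$ be a unit vector. The ray from $z$ in direction $n$ meets the sphere at distance at least 1 from $z$. Choose a net point $a$ within $\frac12\sqrt\nu$ of the intersection. Then

$$a-z=sn+n',\qquad s\ge\tfrac12,\qquad n'\perp n,\qquad\|n'\|^2\le\nu/4 .$$

It follows that $\|a-z\|\le s+\|n'\|^2/(2s)\le s+\nu/4$.

Now $\Phi_a(z_a)\le\|a-z\|+\nu/2<4$. This shows that $z_a\in Y$ and that $\|z_a-a\|\le s+\nu$. Hence

$$n\cdot(z_a-z)=s+n\cdot(z_a-a)\ge-\nu .$$

Since $n$ was arbitrary, $z$ is within distance $\nu$ of $\operatorname{conv}Y$. ∎
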